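# Tight Complexity of Armijo Steepest Descent for the Generalized Trust Region Subproblem, and an Instance with a Uniformly Random Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li reduced the generalized trust region subproblem (GTRS) to minimizing the maximum of two convex quadratics. They proposed a steepest descent method with Armijo backtracking that treats both functions as active when they differ by at most $\rho$. With stopping tolerance $\rho$, their analysis gives $O(\rho^{-3})$ iterations, and they left open whether $O(1/\rho)$ holds. For a positive Armijo parameter and bounded level sets, we prove the $O(1/\rho)$ bound. We show that it is attained on a planar instance with identity Hessians. On this instance, slow convergence is not confined to exceptional starting points. If the backtracking factor is the reciprocal of an integer, there is a set of starting points of positive measure, independent of $\rho$, on which the iteration count $N(\rho)$ obeys a limit law: for a random start with any density on this set, $\log N(\rho)/\log(1/\rho)$ converges in distribution to the uniform law on $[0,1]$. For almost every fixed start in the set, this ratio has lower limit $0$ and upper limit $1$. Both phenomena also occur for nonconvex easy case instances of the GTRS in four variables.

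## 1 Introduction

This paper concerns the generalized trust region subproblem (GTRS)
$$
{\rm (P)}\qquad \min\ f_1(z)\quad{\rm s.t.}\quad f_2(z)\le 0,
$$
where $f_1,f_2$ are quadratic functions on $\mathbb R^n$ with possibly indefinite Hessians $Q_1,Q_2$. We call (P) *regular* if it is strictly feasible, $Q_1$ and $Q_2$ have no common null vector, and $\{\lambda\ge0:Q_1+\lambda Q_2\succeq0\}=[\lambda_1,\lambda_2]$ with $\lambda_1<\lambda_2$. Jiang and Li [4] showed that a regular instance reduces to the convex problem
$$
{\rm (M)}\qquad \min\ H(z):=\max\{h_1(z),h_2(z)\},\qquad h_i=f_1+\lambda_if_2 .
$$
Here $h_1+h_2$ is strongly convex, so $H$ has bounded level sets.

Two steepest descent methods for (M) appear in [4]. Their Algorithm 1 takes a fixed step, shortened when it would cross the surface $h_1=h_2$. It needs $O(1/\epsilon)$ iterations for accuracy $\epsilon$. It is also locally linearly convergent when $\min h_i<\min H$ for $i=1,2$, which places (P) in the easy case. Their Algorithm 2 uses Armijo backtracking, regards both functions as active when $|h_1-h_2|\le\rho$, and stops when the search direction is shorter than $\delta$. The bound proved for it is $O(1/(\rho\delta^2))$ [4, Theorem 3.11], and the authors note that they could not obtain an $O(1/\rho)$ rate. In most of their experiments, however, Algorithm 2 is the faster method.

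Later work produced other algorithms for the GTRS with better guarantees [5, 8], including linear rates under a regularity condition [9]. Sharp Kurdyka–Łojasiewicz exponents are known for the trust region subproblem [6] and the equality constrained GTRS [11]. We know of no improved upper bound, and no lower bound, for Algorithm 2.

It is classical that steepest descent can converge to a nonoptimal point of a nonsmooth convex function [2, 10], and enlarging the active set is the classical remedy [2]. The work closest to ours is that of Asl and Overton [1], who study Armijo–Wolfe steps on $a|z_1|+\sum_{i\ge2}z_i$. They find a threshold for $a$, determined by the Armijo parameter, above which the iterates stall at the kink. They also give conditions under which a bracketing line search drives the function to $-\infty$. The number $\bar y$ in (2.5) below is their threshold, expressed as a slope along the kink. In our instance that slope changes during the run, and the iterates are drawn exactly to the threshold.

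We obtain three results on Algorithm 2, all for a positive Armijo parameter.

1. For two convex functions with Lipschitz gradients, a bounded level set of $H$, and $\delta\ge\rho$, it stops within $O(1/\rho)$ iterations (Theorem 2.1). For $\delta=\rho$ the output is $O(\rho)$-optimal. This answers the question in [4].
2. For all line search parameters, it can need $\Omega(1/\rho)$ iterations to reach even a constant accuracy (Theorem 2.3). The instance asks for the midpoint of two points in the plane, and Algorithm 1 solves it in two iterations.
3. Suppose that the backtracking factor is $1/q$ for an integer $q\ge2$, and that $\delta=\rho$. For a random start in a fixed set of positive measure, the iteration count on the same instance is $\rho^{-U}$, where $U$ is asymptotically uniform on $[0,1]$ (Theorem 3.1).

The third result is our main contribution. Informally, its mechanism is as follows. Near the kink, the steps of size $\beta$ reduce the distance to the kink modulo $\beta$, so backtracking reads off the base $q$ digits of that distance. If a remainder falls in a certain window around $\beta/2$, the iterates bounce across the kink until the window has shrunk enough to release them. Delays therefore occur at record approaches to $\beta/2$, and a delay at step size $\beta$ costs about $1/\beta$ iterations, up to logarithmic factors. The last record among about $\log_q(1/\rho)$ remainders determines the running time, and its position is nearly uniform.

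Section 2 proves the two worst-case bounds. Section 3 proves the limit law and transfers it to the GTRS. Section 4 discusses the scope of the results.

**Notations.** We write $H^*=\min H$, use $\|\cdot\|$ for the Euclidean norm, and let $\langle t\rangle$ be the distance from $t\in\mathbb R$ to the set $\mathbb Z+\frac12$ of half-integers.

## 2 Worst-case complexity of the modified Armijo rule

Algorithm 2 of [4] has line search parameters
$$
0<\sigma\le\tfrac12,\qquad 0<s<1,\qquad 0<\xi\le1,
$$
which are in force throughout. (The value $\sigma=0$ is also allowed in [4], but the bound there is then void.) At a point $z$, the algorithm computes the shortest vector $g$ in
$$
{\rm conv}\{\nabla h_i(z):h_i(z)\ge H(z)-\rho\}.
$$
It stops if $\|g\|<\delta$. Otherwise it moves to $z-\beta g$, where $\beta$ is the largest of the *grid values* $\xi,\xi s,\xi s^2,\dots$ satisfying
$$
H(z-\beta g)\le H(z)-\sigma\beta\|g\|^2. \tag{2.1}
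$$
We call a step size *acceptable* if it satisfies (2.1). Since $H$ is convex, the acceptable step sizes form an interval containing $0$. The set $\{|h_1-h_2|\le\rho\}$ is called the *band*.

### 2.1 An $O(1/\rho)$ upper bound

The proof rests on one observation: a short step must either reduce $|h_1-h_2|$ by a fixed factor or decrease $H$ by an amount of order $\rho$.

**Theorem 2.1.** *Let $h_1,h_2$ be convex with $L$-Lipschitz gradients. Assume that the level set $\{H\le H(z_0)\}$ has diameter at most $R$ and that $\|\nabla h_i\|\le G$ on it. If $\delta\ge\rho>0$, then Algorithm 2 started at $z_0$ stops within $C/\rho$ iterations, at a point with $H-H^*\le\rho+R\delta$. The constant $C$ depends only on $L,R,G,\sigma,s,\xi$ and $|h_1(z_0)-h_2(z_0)|$.*

*Proof.* Let $z_k,g_k,\beta_k$ be the iterates, directions and step sizes. Put $E_k=H(z_k)-H^*$ and $D_k=|h_1(z_k)-h_2(z_k)|$. Convexity and the definition of $g_k$ give
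$$
E_k\le\rho+R\|g_k\|, \tag{2.2}
$$
which proves the claim about the output. Let $b=\min\{\xi,s/L\}$. Call a step *long* if $\beta_k\ge b$ and *short* otherwise.

*Long steps.* Fix $t\in[\rho,G]$. If a long step has $E_k>2\rho+2Rt$, then (2.1) and (2.2) give $E_{k+1}\le E_k-\sigma bE_k^2/(4R^2)$. Such a step increases $1/E_k$ by at least $\sigma b/(4R^2)$, so there are at most $1+2R/(\sigma bt)$ of them. Every other long step with $\|g_k\|\ge t$ decreases $E_k$ by at least $\sigma bt^2$, so there are at most $(2+2R)/(\sigma bt)$ of those. Hence at most $C_1/t$ long steps have $\|g_k\|\ge t$, where $C_1=G+(4R+2)/(\sigma b)$.

Every step has $\rho\le\|g_k\|\le G$. It follows that there are at most $C_1/\rho$ long steps, and that the $i$th largest of their norms $\|g_k\|$ is at most $C_1/i$. Therefore
$$
\sum_{k\ \rm long}\sqrt{\|g_k\|}\le \frac{2C_1}{\sqrt\rho}. \tag{2.3}
$$

*Short steps.* Consider a short step, and drop the index $k$. The trial step $\hat\beta=\beta/s<1/L$ was rejected. Every $i$ with $h_i(z)\ge H(z)-\rho$ has $\nabla h_i(z)^\top g\ge\|g\|^2$, and therefore $h_i(z-\hat\beta g)\le H(z)-\hat\beta\|g\|^2/2$. Thus $z$ is outside the band, $g=\nabla h_i(z)$ for the larger function $h_i$, and the rejection is due to the other function $h_j$:
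$$
H(z)-\sigma\hat\beta\|g\|^2<h_j(z-\hat\beta g)\le H(z)-D-\hat\beta\nabla h_j(z)^\top g+\tfrac12\hat\beta\|g\|^2 .
$$
Rearranging and multiplying by $s$ gives $-\beta\nabla h_j(z)^\top g\ge sD-\beta\|g\|^2$. By convexity, both functions are then at least $H(z)-(1-s)D-\beta\|g\|^2$ at $z-\beta g$. Together with (2.1), this yields
$$
D_{k+1}\le(1-s)D_k+(E_k-E_{k+1})/\sigma .
$$

Let $\Psi_k=\log(1+D_k/\rho)\ge0$. Since $D_k>\rho$ at a short step, such a step satisfies
$$
\Psi_{k+1}-\Psi_k\le-\frac s2+\frac{E_k-E_{k+1}}{2\sigma\rho}.
$$
A long step has $D_{k+1}\le D_k+2G\|g_k\|$. As $\log(1+t)\le\sqrt t$, it increases $\Psi_k$ by at most $\sqrt{2G\|g_k\|/\rho}$. Summing and using (2.3), we find that the number of short steps is at most
$$
\frac{2}{s\rho}\left(D_0+\frac{GR}{2\sigma}+2C_1\sqrt{2G}\right). \qquad\square
$$

### 2.2 A matching lower bound

Consider the planar instance
$$
h_1(x,y)=\tfrac12\big((x+1)^2+y^2\big),\qquad h_2(x,y)=\tfrac12\big((x-1)^2+y^2\big). \tag{2.4}
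$$
Its minimizer is the origin, $H^*=\frac12$, and the band is $\{2|x|\le\rho\}$. Define
$$
\kappa(y)=\frac{(1-\sigma)y^2-\sigma}{2},\qquad \bar y=\sqrt{\frac{\sigma}{1-\sigma}},\qquad c_\beta=\frac{\beta}{2-\beta}, \tag{2.5}
$$
so that $\kappa(\bar y)=0$. Let $\mathcal Y=\{y\ge\bar y/2:\kappa(y)\le\frac14\}$.

Outside the band we have $\|g\|^2=2H>1$, and a step of size $\beta$ is the map
$$
(x,y)\mapsto\big((1-\beta)x-\beta\,{\rm sgn}\,x,\ (1-\beta)y\big). \tag{2.6}
$$
It exchanges $x=c_\beta$ and $x=-c_\beta$. For $y\in\mathcal Y$, it lowers $\kappa(y)$ by at most $2\beta$.

Inside the band, if $\rho\le1$, we have $g=(0,y)$ and the step $\xi$ is acceptable. Then $x$ no longer changes, and the algorithm stops after $O(\log(1/\delta))$ further iterations.

**Lemma 2.2.** *For all small $\beta>0$ there is a function $w_\beta$ on $\mathcal Y$ such that the step (2.6) is acceptable if and only if*
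$$
|x|\ge c_\beta-w_\beta(y).
$$
*Uniformly on $\mathcal Y$ we have $w_\beta(y)=\beta\kappa(y)+O(\beta^2)$. Both $w_\beta(y)$ and $w_\beta(y)/y^2$ are increasing.*

*Proof.* By symmetry let $x>0$, and write $H=H(x,y)$. After the step, $h_1$ equals $(1-\beta)^2H$, which is less than $(1-2\sigma\beta)H$. Since $h_2=h_1-2x$, the corresponding inequality for $h_2$ reads, with $x=\beta t$,
$$
(1-\beta)t+\tfrac12\big(1-\sigma-\tfrac\beta2\big)\big((1+\beta t)^2+y^2\big)-1\ge0 .
$$
The left side increases with $t\ge0$, and at $\beta=0$ it equals $t-\frac12+\kappa(y)$. By the implicit function theorem, its root is $\frac12-\kappa(y)+O(\beta)$ in the $C^1(\mathcal Y)$ norm. The claims follow because $\kappa(y)$ and $\kappa(y)/y^2$ have positive derivatives on $\mathcal Y$. $\square$

**Theorem 2.3.** *For all $\sigma,s,\xi$ there are $c,\rho_0,y_0>0$ with the following property. For every $\rho\in(0,\rho_0]$ and $\delta\le1$, there is $x_0\in(0,1)$ such that Algorithm 2 for (2.4), started at $(x_0,y_0)$, performs at least $c/\rho$ iterations from points with $H-H^*\ge(1-s)/8$.*

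*Proof.* Choose $y_0>0$ with $\kappa(y_0)=(1-s)/4$. Let $\beta\le\rho/s$ be the smallest grid value above $\rho$, and put $x_0=c_\beta>\rho/2$.

Suppose that $|x|=c_\beta$ and $(1-s)/8\le\kappa(y)\le(1-s)/4$. For small $\rho$, Lemma 2.2 gives $w_\beta(y)>0$, so $\beta$ is acceptable. The step $\beta/s$ is not acceptable, because
$$
c_{\beta/s}-w_{\beta/s}(y)\ge\frac{1+s}{4s}\beta-O(\beta^2)>c_\beta .
$$
So the algorithm takes the step $\beta$, and again $|x|=c_\beta$. This continues for at least $(1-s)/(16\beta)$ iterations, during which $H-H^*\ge y^2/2\ge\kappa(y)$. $\square$

**Remark 2.4.** The instance embeds in the GTRS. For $a,\gamma>0$, let
$$
h_1=\tfrac a2\big((x+1)^2+y^2\big)+\tfrac\gamma2u^2,\qquad h_2=\tfrac a2\big((x-1)^2+y^2\big)+\tfrac\gamma2v^2, \tag{2.7}
$$
and put $f_1=2h_1-h_2$ and $f_2=h_2-h_1$. Then
$$
Q_1+\lambda Q_2={\rm diag}\big(a,\ a,\ \gamma(2-\lambda),\ \gamma(\lambda-1)\big).
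$$
So (P) is regular with $[\lambda_1,\lambda_2]=[1,2]$, both of its Hessians are indefinite, and (2.7) is its reformulation. It is in the easy case, since $\min h_i=0<H^*$.

The plane $u=v=0$ is invariant. On it, Algorithm 2 acts as it does on (2.4) with $(\xi,\rho,\delta)$ replaced by $(a\xi,\rho/a,\delta/a)$. With $a=\gamma=1$, Theorem 2.3 thus applies to a GTRS. From the same starting points, Algorithm 1 of [4] reaches $x=0$ in one iteration and the minimizer in the next.

## 3 A limit law for the number of iterations

The starting point in Theorem 2.3 depends on $\rho$. We now fix the starting point and let $\rho\to0$. Let $N(\rho)$ be the number of iterations of Algorithm 2 with $\delta=\rho$.

**Theorem 3.1.** *Assume that $s=1/q$ for an integer $q\ge2$, and consider the instance (2.4). There are a number $\hat y>\bar y$ and a Borel set $\Omega\subset\mathbb R^2$, depending only on $\sigma,q,\xi$, such that the following hold.*

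1. *For each $y_0\in(\bar y,\hat y)$, the points $x_0$ with $(x_0,y_0)\in\Omega$ fill a fraction $1-O(\epsilon)$ of $[-\epsilon,\epsilon]$ as $\epsilon\to0$. In particular, $\Omega$ has positive measure.*
2. *If the starting point is drawn from any probability density on $\Omega$, then*
$$
\lim_{\rho\to0}\mathbb P\big(N(\rho)\le\rho^{-t}\big)=t\qquad(0\le t\le1).
$$
3. *For almost every starting point in $\Omega$,*
$$
\liminf_{\rho\to0}\frac{\log N(\rho)}{\log(1/\rho)}=0,\qquad \limsup_{\rho\to0}\frac{\log N(\rho)}{\log(1/\rho)}=1 .
$$
4. *For almost every starting point in $\Omega$, the iterates obtained with $\rho=0$ converge to $(0,\bar y)$, where $H=H^*/(1-\sigma)$.*

We first group the iterations by step size. We then show that the groups are governed by the digits of a single real number, and that this number has a density. The theorem will follow from a property of random digits.

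In this section, $C$ and the constants in $O(\cdot)$ depend only on $\sigma$ and $q$, except in statements about $\rho\to0$. We fix a large number $M$ and then a small number $\eta>0$, both depending only on $\sigma$ and $q$. The constants $C$ do not depend on $M$ or $\eta$. We consider a grid value $\beta_0$ and a starting point with
$$
|x_0|\le\tfrac34\beta_0,\qquad y_0>0,\qquad M\beta_0\le\kappa(y_0)\le\eta. \tag{3.1}
$$
Taking $\eta$ small makes both $\beta_0$ and $\log(y_0/\bar y)$ as small as we need.

### 3.1 Stages of constant step size

From now on $\beta_k=\beta_0q^{-k}$, and the index $k$ counts stages instead of iterations. *Stage $k$* starts at $(x_k,y_k)$ and repeats the step (2.6) with size $\beta_k$ for as long as the test of Lemma 2.2 holds. It ends at $(x_{k+1},y_{k+1})$ after $r_k\ge0$ steps. The band is ignored until Section 3.3.

Let $n_k$ be the integer nearest to $x_k/\beta_k$, and put
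$$
\kappa_k=\kappa(y_k),\qquad d_k=\langle x_k/\beta_k\rangle .
$$
For fixed $\beta_0$ and $y_0$, we call $x_0$ *$K$-good* if $d_k\ge M\beta_k$ for all $k<K$, and *good* if this holds for all $k$. The next lemma shows inductively that the stages involved in this definition exist. We say that stage $k$ *oscillates* if $r_k>|n_k|$.

**Lemma 3.2.** *Let $x_0$ be $K$-good, let $k<K$, and write $\beta=\beta_k$. Then stage $k$ is finite, and backtracking selects $\beta$ at each of its steps. Throughout the stage, $|x|\le q\beta$, $y>\bar y$ and $w_\beta(y)>0$. Moreover, the following hold.*

1. *Let $\theta$ be a half-integer nearest to $x_k/\beta$, taken away from $0$ in a tie. There are numbers $p=\beta\theta+O(\beta^2)$ and $p^*=p-n_k\beta+O(\beta^2)$, depending only on $\beta,\theta,n_k$, such that $r_k$ is the least $r\in\{|n_k|,|n_k|+2,\dots\}$ with*
$$
(1-\beta)^r|x_k-p|>w_\beta\big((1-\beta)^ry_k\big), \tag{3.2}
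$$
*and*
$$
x_{k+1}=p^*+(1-\beta)^{r_k}(x_k-p). \tag{3.3}
$$
*If the stage does not oscillate, all of its steps have ${\rm sgn}\,x={\rm sgn}\,n_k$.*
2. *We have $\kappa_{k+1}\le d_k+C\beta_k$. If stage $k$ oscillates, then also $d_k\le\kappa_k+C\beta_k$.*
3. *If $j\le k$ is the last oscillating stage up to $k$, then $\kappa_{k+1}\ge(y_{j+1}/y_j)d_j-C\beta_j$. If there is no such stage, then $\kappa_{k+1}\ge\kappa_0-C\beta_0$.*

*Proof.* We use induction on $k$. By (3.1), or by item 3 for the previous stage, $\kappa_k\ge M\beta/4$.

For $\bar y\le y\le y_0$, the acceptance threshold $c_{q\beta}-w_{q\beta}(y)$ lies in $(\frac34\beta,q\beta)$, and it increases as $y$ decreases. At the start of the stage it exceeds $|x_k|$, by (3.1) or because the previous stage has ended. A step of size $\beta$ either reduces $|x|$ without changing its sign, or ends with $|x|\le\beta(\frac12+\eta)+O(\beta^2)<\frac34\beta$. Hence $q\beta$ remains unacceptable, and $|x|\le q\beta$, as long as $y>\bar y$.

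By symmetry, assume $x_k\ge0$ and write $\theta=m+\frac12$, where $m=\lfloor x_k/\beta\rfloor\le q$. Let $p$ be the point that $m$ applications of $x\mapsto(1-\beta)x-\beta$ send to $c_\beta$. Its orbit $p_0=p,p_1,\dots$ under (2.6) alternates between $c_\beta$ and $-c_\beta$ from index $m$ on. We have $p=\beta\theta+O(\beta^2)$. Since $d_k\ge M\beta$, it follows that $n_k=m$ if $x_k<p$ and $n_k=m+1$ if $x_k>p$. Also,
$$
\ell:=|x_k-p|=\beta d_k+O(\beta^2).
$$

The first $m$ steps start at $x\ge\beta-O(\beta^2)$ and are acceptable. As long as all steps have used the same signs as the orbit of $p$, the point after $r$ steps is
$$
x=p_r+(1-\beta)^r(x_k-p),\qquad y=(1-\beta)^ry_k .
$$
Let $r\ge m$. There are two cases.

- If $r-n_k$ is odd, the two terms in $x$ have the same sign. Then $|x|>c_\beta$, and the next step is acceptable provided that $w_\beta(y)>0$.
- If $r-n_k$ is even, then $|x|=|c_\beta-(1-\beta)^r\ell|$. Since $\ell\le c_\beta+O(\beta^2)$, the next step is acceptable exactly when $(1-\beta)^r\ell\le w_\beta(y)$. In that case $x$ has the sign of $p_r$.

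It remains to check that $w_\beta(y)>0$ and $y>\bar y$ persist. The first $n_k$ steps lower $\kappa$ by $O(\beta)$, starting from at least $M\beta/4$. Each later pair of steps starts at a point with $w_\beta(y)\ge\ell y/y_k\ge\ell/2$, hence with $\kappa(y)\ge M\beta/4$, and lowers $\kappa$ by $O(\beta)$. So both inequalities persist when $M$ is large. As $y$ decreases geometrically, the stage is finite. This proves item 1, with $p^*=p_{n_k}$.

Item 2 follows from (3.2) at $r=r_k$ and, for an oscillating stage, from its failure at $r=n_k$. For an oscillating stage, failure at $r=r_k-2$ gives $\kappa_{k+1}\ge(y_{k+1}/y_k)d_k-O(\beta)$. For any other stage, $\kappa_{k+1}\ge\kappa_k-O(\beta)$. Summing a geometric series gives item 3. $\square$

### 3.2 Absolute continuity of the digit expansion

Define
$$
X_k=x_k+\sum_{j<k}n_j\beta_j .
$$
Because $q$ is an integer, $d_k=\langle X_k/\beta_k\rangle$. If each stage were an exact reduction modulo $\beta_k$, then $X_k$ would be constant. The next lemma bounds its actual variation and shows that oscillations are well separated.

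**Lemma 3.3.** *Let $x_0$ be $K$-good and $k<K$. Then*
$$
|X_K-X_k|\le\beta_kd_k\log(y_k/y_K)+C\beta_k^2\le\beta_kd_k/200. \tag{3.4}
$$
*If a stage $j$ with $k<j<K$ oscillates, then $d_j\le1.1\,d_k$. If in addition $d_k\le2\eta$, then $j\ge k+6$.*

*Proof.* If stage $j>k$ oscillates, Lemma 3.2(2) and $\kappa_j\le\kappa_{k+1}$ give $d_j\le d_k+C\beta_k\le1.1\,d_k$.

For every stage $j$, (3.3) gives
$$
|X_{j+1}-X_j|\le(1-y_{j+1}/y_j)\beta_jd_j+C\beta_j^2 .
$$
This is $O(\beta_j^2)$ if the stage does not oscillate. If it oscillates and $j\ge k$, then $\beta_jd_j\le\beta_kd_k$. Summing over $j$ proves the first inequality in (3.4). The second follows from the choice of $M$ and $\eta$.

For the last claim, put $\alpha=\langle X_K/\beta_k\rangle$ and $\alpha'=\langle X_K/\beta_j\rangle$. By (3.4), $0<\alpha\le3\eta$ and $\alpha'\le1.2\,\alpha$. Suppose that $j-k\le5$. For small $\eta$, we then have $\alpha'=q^{j-k}\alpha$ if $q$ is odd and $\alpha'=\frac12-q^{j-k}\alpha$ if $q$ is even. In both cases $\alpha'\ge3\alpha$, a contradiction. $\square$

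The map $x_0\mapsto X_K$ jumps whenever some $r_k$ changes, and later stages magnify these jumps. The following estimate, which is uniform in $K$, shows that the jumps cannot concentrate measure.

**Lemma 3.4.** *Let $x_0$ and $\tilde x_0$ be $K$-good for the same $\beta_0$ and $y_0$. Then*
$$
|X_K-\tilde X_K|\ge\tfrac14|x_0-\tilde x_0| .
$$

*Proof.* Tildes refer to the second trajectory. Let $\Delta_k=|x_k-\tilde x_k|$. Let $k^*$ be the first $k<K$ with $\Delta_k\ge\beta_k(d_k+\tilde d_k)/100$, and put $k^*=K$ if there is none.

For $k<k^*$, the numbers $d_k$ and $\tilde d_k$ agree within a factor $1.03$, and no half-integer separates $x_k/\beta_k$ from $\tilde x_k/\beta_k$. Thus $n_k=\tilde n_k$, and so $|X_{k^*}-\tilde X_{k^*}|=\Delta_{k^*}$. By (3.4), $|X_K-\tilde X_K|\ge\Delta_{k^*}/2$.

Put $\pi_k=(y_k\tilde y_k)^{1/2}$. Since $\pi_k\ge\bar y\ge\pi_0/2$, it suffices to prove
$$
\Delta_{k^*}/\pi_{k^*}\ge\Delta_0/\pi_0. \tag{3.5}
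$$

Let $k<k^*$. If either trajectory oscillates in stage $k$, then $d_k,\tilde d_k\le2\eta$ by Lemma 3.2(2). The two trajectories then have the same $\theta,p,p^*$ and start on the same side of $p$. Whether or not they oscillate, Lemma 3.2(1) therefore shows that $r_k=\tilde r_k$ implies $\Delta_{k+1}/\pi_{k+1}=\Delta_k/\pi_k$. We call $k<k^*$ a *splitting stage* if $r_k\ne\tilde r_k$.

*The effect of one splitting stage.* Let $\ell'\le\ell''$ be the two initial distances to $p$, so that $\Delta_k=\ell''-\ell'$. Let $y',y''$ be the corresponding initial values of $y$, and $r',r''$ the corresponding numbers of steps. Define
$$
\tau_k=-\log(1-\beta_k),\qquad \Lambda_k=(r'-r'')\tau_k,\qquad A_k=\frac{\ell'+\ell''}{\pi_k},\qquad S_k=\sum_{i<k}|\Lambda_i|,
$$
where the sum runs over splitting stages. Then $\Lambda_k$ is a nonzero multiple of $2\tau_k$, and $|\Lambda_k|\le\log(y_0/\bar y)\le1$. We also have $|\log(y''/y')|\le S_k$. By (3.3),
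$$
\frac{\Delta_{k+1}}{\pi_{k+1}}\ge\frac{\ell''e^{\Lambda_k/2}-\ell'e^{-\Lambda_k/2}}{\pi_k}\ge\frac{\Delta_k}{\pi_k}+A_k\sinh\frac{\Lambda_k}2. \tag{3.6}
$$

We claim that $\Lambda_k\ge-3S_k$. Suppose that $\Lambda_k<0$, and put $t'=(1-\beta_k)^{r'}$ and $t''=(1-\beta_k)^{r''-2}$. The nearer trajectory satisfies (3.2) at $r'$, while the farther one violates it at $r''-2$. With $V(y)=w_{\beta_k}(y)/y^2$, this says
$$
t'(y')^2V(t'y')<\ell'\le\ell''\le t''(y'')^2V(t''y'').
$$
The function $V$ is increasing and is positive at both arguments. So $t''\le t'e^{-2S_k}$ is impossible, which means that $\Lambda_k+2\tau_k>-2S_k$. The left side is nonpositive, so $S_k>0$. There is thus an earlier splitting stage, and $S_k\ge2\tau_k$. The claim follows.

Since $\sinh(t/2)\ge t/2$ for $t\ge0$ and $\sinh(t/2)\ge t$ for $-1\le t\le0$, the claim gives
$$
\sinh(\Lambda_k/2)\ge\tfrac12|\Lambda_k|-5S_k. \tag{3.7}
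$$

*Summation.* Let $k<j$ be splitting stages. One of the trajectories oscillates in stage $j$, and Lemma 3.3 applies to it. Hence $j\ge k+6$ and $d_j+\tilde d_j\le1.2\,(d_k+\tilde d_k)$. In stage $k$ we have $\ell'+\ell''=\beta_k(d_k+\tilde d_k)(1+O(1/M))$, and likewise in stage $j$. As $\pi_k/\pi_j\le y_0/\bar y$, it follows that $A_j\le2q^{k-j}A_k$. Consequently $\sum_{j>k}A_j\le A_k/16$.

Adding (3.6) over the splitting stages and using (3.7), we obtain
$$
\frac{\Delta_{k^*}}{\pi_{k^*}}-\frac{\Delta_0}{\pi_0}\ge\sum_k|\Lambda_k|\Big(\frac{A_k}2-5\sum_{j>k}A_j\Big)\ge0 .
$$
This is (3.5). $\square$

**Corollary 3.5.** *Fix $\beta_0$ and $y_0$ as in (3.1). The points of $[-\frac34\beta_0,\frac34\beta_0]$ that are not good have measure at most $32M\beta_0^2$. For good points the limit $\omega=\lim_KX_K/\beta_0$ exists, and the preimage of every null set under $x_0\mapsto\omega$ is null.*

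*Proof.* Suppose that $x_0$ is $K$-good but not $(K+1)$-good. Then $|X_K|\le\beta_0$ by (3.4), and $\langle X_K/\beta_K\rangle<M\beta_K$. These values of $X_K$ have measure at most $4M\beta_0\beta_K$. By Lemma 3.4, the corresponding points $x_0$ have measure at most $16M\beta_0\beta_K$. Summing over $K$ gives the first claim.

The limit exists by (3.4). By Lemma 3.4, the map $x_0\mapsto\omega$ has a Lipschitz inverse on the good points. $\square$

### 3.3 Record values and proof of the limit law

The next lemma uses standard arguments from the study of long runs of random digits [3]. The passage from the uniform law to an arbitrary density follows Rényi [7].

For integers $B\ge2$ and $K\ge B$, let $k_i=\lceil iK/B\rceil$ and
$$
\mu_i=\min\{\langle q^k\omega\rangle:k_{i-1}\le k<k_i\},\qquad i=1,\dots,B.
$$
Let $\mathcal E_i(\epsilon)$ be the event that $(1+\epsilon)\mu_i<\mu_j$ for all $j\ne i$.

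**Lemma 3.6.** *Let $\omega$ be a random variable with a density. Almost surely, the numbers $\langle q^k\omega\rangle$ are positive, have infimum $0$, and are at least $k^{-2}$ for all large $k$. For fixed $B$ and each $i$,*
$$
\lim_{\epsilon\downarrow0}\ \liminf_{K\to\infty}\ \mathbb P(\mathcal E_i(\epsilon))\ge1/B .
$$

*Proof.* Only $\omega$ modulo $1$ matters. First let $\omega$ be uniform. For $t\le\frac12$, the event $\langle q^k\omega\rangle<t$ has probability $2t$. By periodicity, two such events whose indices differ by $j\ge1$ occur together with probability at most $2t(2t+q^{-j})$. Among $n$ consecutive indices, the number of these events therefore has mean $2nt$ and variance at most $6nt$. Chebyshev's inequality gives
$$
\mathbb P\Big(\min_{k<n}\langle q^k\omega\rangle\ge t\Big)\le\frac2{nt}. \tag{3.8}
$$
This and the Borel–Cantelli lemma prove the almost sure statements, which then hold for every density.

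For the last statement, approximation in $L^1$ lets us assume that the density is constant on the $q$-adic intervals of some fixed generation. It is then bounded, and all sufficiently late digits of $\omega$ are independent and uniform.

Put $\nu=\lceil2\log_qK\rceil$ and $n=\lfloor K/B\rfloor-2\nu$. Define $\mu_i'$ like $\mu_i$, with two changes: use only the $n$ consecutive indices starting at $k_{i-1}+\nu$, and truncate the fractional part of $q^k\omega$ to $\nu$ digits. Truncation changes each value by at most $K^{-2}$. For large $K$, the $\mu_i'$ depend on disjoint sets of late digits, so they are independent and identically distributed.

With probability tending to $1$, all $\mu_i'$ lie in $[K^{-3/2},K^{-1/2}]$, and all the $O(B\nu)$ omitted values exceed $2K^{-1/2}$. This follows from (3.8) and union bounds. Hence $\mu_i/\mu_i'\to1$ in probability.

A union bound also shows that $\mu_j'$ lies in any given interval of length $l$ with probability at most $2nl+o(1)$. Applying (3.8) to $\mu_i'$ with $t=1/(n\sqrt\epsilon)$, we get for $i\ne j$
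$$
\mathbb P\big(\mu_i'\le\mu_j'\le(1+2\epsilon)\mu_i'\big)\le6\sqrt\epsilon+o(1).
$$
Thus, with probability at least $1-6B^2\sqrt\epsilon-o(1)$, one $\mu_i'$ is smaller than all the others by a factor $1+2\epsilon$. By symmetry, each index is equally likely to be that one. $\square$

*Proof of Theorem 3.1.* Define $\hat y>0$ by $\kappa(\hat y)=\eta$. Let $\Omega$ consist of the starting points that satisfy (3.1) and are good for some grid value $\beta_0$. Item 1 follows from Corollary 3.5, applied with the smallest grid value $\beta_0\ge\frac43\epsilon$.

There are countably many grid values, so for the other items we may condition on one $\beta_0$. By Corollary 3.5 and Fubini's theorem, $\omega$ has a density whenever the starting point does. Hence Lemma 3.6 applies.

*Step 1: $\kappa_k$ follows the running minimum.* Put $m_k=\min_{j<k}\langle q^j\omega\rangle$. The sequence $y_k$ decreases to a positive limit $y_\infty$, and (3.4) gives
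$$
|d_k-\langle q^k\omega\rangle|\le d_k\log(y_k/y_\infty)+C\beta_k .
$$
Since $\langle q^k\omega\rangle\ge k^{-2}$ for large $k$, almost surely
$$
d_k/\langle q^k\omega\rangle\to1,\qquad \beta_k/d_k\to0. \tag{3.9}
$$

An index $j<k$ attaining $m_k$ tends to infinity with $k$. Lemma 3.2(2) then gives $\kappa_k\le\kappa_{j+1}\le(1+o(1))m_k$, so $\kappa_k\to0$.

Infinitely many stages must oscillate, for otherwise Lemma 3.2(3) would keep $\kappa_k$ above a positive constant. The last oscillating stage before $k$ therefore tends to infinity, and Lemma 3.2(3) gives $\kappa_k\ge(1-o(1))m_k$. Hence, almost surely,
$$
\kappa_k/m_k\to1. \tag{3.10}
$$
In particular, $y_k\to\bar y$. No iterate has $x=0$, since all later stages would then be empty. The stages therefore describe the algorithm with $\rho=0$, and item 4 follows.

*Step 2: counting the steps.* Let $T_K=\sum_{k<K}r_k$. Each step before stage $k$ lowers $\log y$ by at least $\beta_k$, and $\log(y_0/\bar y)\le1$. Hence $T_k\le1/\beta_k$.

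Fix $B$ and $\epsilon$, and suppose that $\mathcal E_i(\epsilon)$ occurs. By (3.9) and (3.10), the following two statements hold once $K$ exceeds an almost surely finite bound.

First, every $k$ with $k_i\le k<K$ satisfies $d_k>\kappa_k+C\beta_k$. By Lemma 3.2(2), none of these stages oscillates, so
$$
T_K\le q^{k_i}/\beta_0+(q+1)K .
$$

Second, if $i\ge2$, then $\kappa_{k_{i-1}}-\kappa_{k_i}\ge\epsilon\mu_i/2\ge\epsilon/(2K^2)$. Each step in these stages lowers $\kappa$ by at most $2\beta_{k_{i-1}}$, so
$$
T_K\ge\frac{\epsilon\,q^{k_{i-1}}}{4\beta_0K^2}.
$$
For $i=1$ we use $T_K\ge1$ instead.

On $\mathcal E_i(\epsilon)$, the ratio $(\log_qT_K)/K$ thus lies within $o(1)$ of $[\frac{i-1}B,\frac iB]$. The events $\mathcal E_i(\epsilon)$ are disjoint. We let $K\to\infty$, then $\epsilon\to0$, and then $B\to\infty$. By Lemma 3.6, $(\log_qT_K)/K$ converges in distribution to the uniform law on $[0,1]$.

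*Step 3: restoring the band.* Let $K$ be the least index with $\beta_K\le2\rho$, so that $K=\log_q(1/\rho)+O(1)$. Every step of a stage $k<K$ starts at a point with $|x|\ge\beta_k/4>\rho/2$. Algorithm 2 therefore performs all of these steps.

On the other hand, $|x_{K+3}|\le q\beta_{K+3}\le\rho/2$. So the algorithm has entered the band by the start of stage $K+3$, and it stops $O(\log(1/\rho))$ iterations after entering. Thus
$$
T_K\le N(\rho)\le T_{K+3}+O(K).
$$
Both bounds give the same limiting distribution for the exponent, which proves item 2.

*Step 4: fixed starting points.* The lower limit in item 3 is at least $0$, and the upper limit is at most $1$ by Theorem 2.1. Suppose that, along $\rho=q^{-j}$, the lower limit exceeded some $t>0$ on a subset of $\Omega$ of positive measure. The uniform distribution on that subset would then violate item 2. The same argument excludes an upper limit below $1$. $\square$

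We finally transfer the limit law to a set of positive measure in the full variable space of a GTRS.

**Corollary 3.7.** *For all $\sigma,\xi$ and every integer $q=1/s\ge2$, there is a regular easy case instance of (P) in $\mathbb R^4$, with both Hessians indefinite, for which items 2 and 3 of Theorem 3.1 hold on a subset of $\mathbb R^4$ of positive measure.*

*Proof.* Take (2.7) with $\gamma=1/\xi$ and $a=\beta_0/\xi$, where $\beta_0$ is small. By Remark 2.4, on the plane $u=v=0$ the algorithm is the planar one with first trial step $\beta_0$. Let
$$
W=\{(x,y):y>0,\ \eta/2\le\kappa(y)\le\eta,\ |x-c_{\beta_0}|\le\beta_0\eta/8\}.
$$
By Corollary 3.5, $W\cap\Omega$ has positive measure when $\beta_0$ is small.

Two planar steps of size $\beta_0$, first with $x>0$ and then with $x<0$, give the invertible affine map
$$
\Phi(x,y)=\big(c_{\beta_0}+(1-\beta_0)^2(x-c_{\beta_0}),\ (1-\beta_0)^2y\big).
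$$
On $\Phi^{-1}(W)$, Lemma 2.2 shows that both steps satisfy (2.1) strictly and start at $|x|\ge\beta_0/4$. By continuity and compactness, the algorithm in $\mathbb R^4$ also begins with two steps of size $\xi$, first on $h_1$ and then on $h_2$, provided that $|u|$, $|v|$ and $\rho$ are small. Since $\xi\gamma=1$, these steps lead to $(\Phi(x,y),0,0)$. Theorem 3.1 therefore applies on the product of $\Phi^{-1}(W\cap\Omega)$ with a small square. $\square$

## 4 Concluding remarks

With $\sigma>0$ and $\delta=\rho$, the Armijo method of [4] has worst-case complexity $\Theta(1/\rho)$. Strong convexity, perfect conditioning and the easy case assumption do not improve this order. When $1/s$ is an integer, a random start in $\Omega$ does not help much either: the median iteration count is $\rho^{-1/2+o(1)}$, and almost no starting point in $\Omega$ has a convergence exponent at all.

These lower bounds concern the method and not the GTRS itself, for which faster algorithms exist. Our instances have $\|\nabla h_1\|=\|\nabla h_2\|$ on the part of the kink that the iterates approach, so that two opposite steps nearly cancel. The results therefore make no claim about generic data and are consistent with the experiments in [4]. We have not determined the largest set on which the limit law holds, nor whether it holds when $1/s$ is not an integer.

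## References

[1] A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. *Optimization Methods and Software*, 35(2):223–242, 2020. arXiv:1711.08517.

[2] V. F. Dem'yanov and V. N. Malozemov. *Introduction to Minimax*. Wiley, 1974.

[3] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

[4] R. Jiang and D. Li. Novel reformulations and efficient algorithms for the generalized trust region subproblem. arXiv:1707.08706, 2017.

[5] R. Jiang and D. Li. A linear-time algorithm for generalized trust region subproblems. arXiv:1807.07563, 2018.

[6] R. Jiang and X. Li. Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. *Mathematics of Operations Research*, 47(4):3025–3050, 2022.

[7] A. Rényi. On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9:215–228, 1958.

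[8] A. L. Wang and F. Kılınç-Karzan. The generalized trust region subproblem: solution complexity and convex hull results. *Mathematical Programming*, 191(2):445–486, 2022.

[9] A. L. Wang, Y. Lu, and F. Kılınç-Karzan. Implicit regularity and linear convergence rates for the generalized trust-region subproblem. *SIAM Journal on Optimization*, 33(2):1250–1278, 2023.

[10] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

[11] S. Wu and Y. Xia. Sharp gradient exponents for equality-constrained generalized trust-region subproblems. arXiv:2612.36926, 2026.
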